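# The Minimax Exponent of Off-Policy Evaluation in Confounded POMDPs with Continuous States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation (OPE) in discounted partially observable Markov decision processes (POMDPs) whose behavior policy acts on the hidden state. Existing guarantees for continuous states assume that certain bridge functions exist, and do not say which rates are attainable in a given problem. We determine the minimax exponent for a general given observation kernel and behavior policy, with arbitrary rewards and transitions that need only contain process noise. The exponent equals that of the one-step problem, for every discount factor. It is attained without value or weight bridge functions, completeness, state coverage or mixing. For Gaussian observations of a bounded state we compute it explicitly. With two actions, the risk for the hardest target policy is $n^{-1/\max(2,p)+o(1)}$ if the behavior log-odds is a polynomial of degree $p$ in the hidden state, and no polynomial rate is possible otherwise. The upper bound extends to unknown coefficients and an unknown noise variance.

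## 1 Introduction

Offline reinforcement learning uses records of past decisions to assess policies that have not been tried. The agent that made those decisions often knew more than was recorded. Its actions are then confounded with their outcomes, and standard OPE is biased. The confounded POMDP of Tennenholtz et al. (2020) describes this situation: the behavior policy sees a hidden state, while the data and the target policy have only a noisy observation of it.

Shi, Uehara, Huang and Jiang (2022) took this model beyond the tabular case. They obtain an $n^{-1/2}$ rate when a value bridge function and a weight bridge function exist and suitable function classes are available. These functions solve ill-posed integral equations that involve the unknown dynamics. A basic question therefore remains: *which continuous confounded POMDPs can be evaluated at a polynomial rate, and at what rate?*

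This paper answers the question for systems with process noise and a given observation kernel. It makes three contributions.

First, we show that the minimax exponent of infinite-horizon OPE is determined by one approximation problem, which involves neither the dynamics, the rewards nor the discount factor (Theorem 2). The estimator weights a short initial segment of each trajectory and extrapolates by a linear program.

Second, we solve that approximation problem for Gaussian observations, the model in the first experiment of Shi et al., on a bounded state space (Theorems 3 and 4). With two actions the answer is rigid.

| Behavior log-odds as a function of the hidden state | Minimax risk for the hardest target policy |
|---|---|
| Polynomial of degree at most 2 | $n^{-1/2+o(1)}$ |
| Polynomial of degree $p\ge3$ | $n^{-1/p+o(1)}$ |
| Any other continuous function | Not $O(n^{-\kappa})$ for any $\kappa>0$ |

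These exponents cannot be improved even for certain known, analytic dynamics that satisfy the completeness assumption of Shi et al. (Proposition 1).

Finally, we attain the same exponents when the behavior coefficients and the noise variance must be learned (Theorem 5).

### 1.1 Related Works

**OPE in confounded POMDPs.** Tennenholtz et al. (2020) and Nair and Jiang (2021) treat tabular models under rank conditions. Shi et al. (2022), Bennett and Kallus (2024) and Lu et al. (2023) allow function approximation, given bridge functions. Miao et al. (2022) prove nonparametric upper bounds in terms of measures of ill-posedness. These works give sufficient conditions. We give matching upper and lower bounds on the exponent.

**The curse of horizon.** In unconfounded POMDPs, exponential dependence on the horizon can be avoided under coverage and revealing conditions (Uehara et al., 2023; Zhang and Jiang, 2025), though not always when the behavior policy has memory (Jajoo, 2026). Under mixing and overlap alone, the optimal exponent for the average reward deteriorates with the mixing time (Hu and Wager, 2023). Extrapolating importance-sampled rewards by a linear recurrence is an idea of Sekhari et al. (2021), for transitions of finite rank. We combine it with the superlinear convergence of polynomial iterations for compact operators (Nevanlinna, 1993) and with sparse tensor products (Smolyak, 1963).

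**Measurement error.** Stefanski (1989) related unbiased estimation under Gaussian noise to entire functions. McCaffrey et al. (2013) constructed inverse probability weights from error-prone covariates, including the logistic-normal case. Our one-step result uses the known duality between two-point lower bounds and linear estimators (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). The Hermite moment technique is also standard (Cai and Low, 2011; Wu and Yang, 2020). Chamberlain (2010) found a different special role for the logit in panel data.

## 2 Problem Formulation

The state space $\mathcal S$ is a compact metric space, the action space $\mathcal A$ is finite, and the observation space is arbitrary. Data are generated by
$$S_0\sim\nu,\qquad O_t\sim Z(\cdot\mid S_t),\qquad A_t\sim\pi^b(\cdot\mid S_t),\qquad S_{t+1}\sim P(\cdot\mid S_t,A_t).$$
The reward $R_t\in[0,1]$ is drawn given $(S_t,A_t)$ and has mean $r(S_t,A_t)$. Our upper bounds include deterministic rewards, and our lower bounds use Bernoulli rewards. We write $Zb(s)=\mathbb E[b(O_t)\mid S_t=s]$.

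We observe $n$ independent trajectories $(O_t,A_t,R_t)_{t<T}$, where $2+\log n\le T\le n^{o(1)}$. Their empirical mean is $\mathbb E_n$. The target policy $\pi^e(a\mid o)$ is any measurable stationary policy. For $\gamma\in[0,1)$, its value is
$$J=\sum_{t\ge0}\gamma^tJ_t,\qquad J_t=\mathbb E_{\pi^e}[R_t].$$

**Assumption 1 (Regularity and overlap).** The map $s\mapsto Z(\cdot\mid s)$ is continuous in total variation. The behavior policy is continuous in $s$, and $\pi^b\ge\eta>0$.

**Assumption 2 (Process noise).** For each $\tau>0$ there are $N(\tau)<\infty$ probability measures such that every $P(\cdot\mid s,a)$ is within $\tau$ of one of them in total variation norm.

For example, Assumption 2 holds if $S_{t+1}$ is $f(S_t,A_t)+W_t$ clipped to a cube, where $W_t$ is independent noise with a density and $f$ is any bounded measurable function. This follows from continuity of translation in $L^1$. It also holds for every finite state space.

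Fix $Z,\pi^b,\pi^e$ and $N(\cdot)$. The minimax risk is
$$\mathfrak R_n=\inf_{\hat J}\ \sup\ \mathbb E|\hat J-J|,$$
where the supremum is over all $\nu$, all reward distributions and all $P$ satisfying Assumption 2. Thus $Z$ and $\pi^b$ are known, except in Corollary 1 and Theorem 5. The *exponent* of a bounded sequence is
$$\operatorname{ex}(x_n)=\sup\{\kappa\ge0:x_n=O(n^{-\kappa})\}.$$

## 3 Partially Observable Contextual Bandits

We first treat one decision. Define the latent importance ratio
$$g_a(s)=\frac{\bar\pi(a\mid s)}{\pi^b(a\mid s)},\qquad \bar\pi(a\mid s)=\int\pi^e(a\mid o)\,Z(do\mid s).$$
Then $J_0=\mathbb E[R_0\,g_{A_0}(S_0)]$. Since $S_0$ is hidden, this weight cannot be computed even when $g_a$ is known.

**Definition 1 (Policy bridge and bridge modulus).** A *policy bridge* is a family of functions $b_a$ with $Zb_a=g_a$. The *bridge modulus* is
$$\omega_n=\max_a\ \inf_b\Big\{\|Zb-g_a\|_\infty+n^{-1/2}\|Z(b^2)\|_\infty^{1/2}\Big\}.$$

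The modulus is finite whether or not a policy bridge exists. At each state some $g_a$ is at least one, so $\omega_n\ge n^{-1/2}$.

**Theorem 1 (One-step risk).** Under Assumption 1, the minimax risk for estimating $J_0$ from $n$ copies of $(O_0,A_0,R_0)$, over all $\nu$ and all rewards, lies between $c\eta^2\omega_n$ and $2\omega_n$. Here $c>0$ is universal.

All proofs are in the appendix.

## 4 OPE in Time-homogeneous POMDPs

Under $\pi^e$, the states, actions and rewards have the same law as under the latent policy $\bar\pi$. Hence
$$J_t=\mathbb E\Big[R_t\prod_{u=0}^tg_{A_u}(S_u)\Big].\tag{1}$$
There are two obstacles to using (1). Approximate bridges can have norms that grow polynomially in $n$, so multiplying them can destroy the rate after two steps. Moreover, even exact weights can have variance exponential in $t$, so truncating the discounted sum gives an exponent that vanishes as $\gamma\to1$.

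### 4.1 Estimation

**Short horizons.** Let $b_a^{(j)}$ make the expression in Definition 1, at sample size $2^j$, at most $2\omega_{2^j}$. Set $\dot b_a^{(j)}=b_a^{(j)}-b_a^{(j-1)}$, with $b_a^{(-1)}=0$. We let the time steps share one budget:
$$\hat J_t=\sum_{j_0+\dots+j_t\le\log_2n}\mathbb E_n\Big[R_t\prod_{u=0}^t\dot b^{(j_u)}_{A_u}(O_u)\Big].\tag{2}$$

**Extrapolation.** For $c=(c_0,\dots,c_m)$ and a sequence $x$, write $(c*x)_t=\sum_{j\le\min(t,m)}c_jx_{t-j}$. Given $m\ge1$ and $\varepsilon>0$, solve the linear program
$$\hat c\in\operatorname*{argmin}_{c:\ \sum_jc_j\gamma^j=1}\Big\{\max_{m\le t<2m}|(c*\hat J_\bullet)_t|+\varepsilon\|c\|_1\Big\}.\tag{3}$$
The final estimator is
$$\hat J=\sum_{t<m}\gamma^t(\hat c*\hat J_\bullet)_t,$$
clipped to $[0,1/(1-\gamma)]$. It uses only the first $2m$ steps and does not require knowledge of $N(\cdot)$.

### 4.2 Theoretical Results

**Lemma 1 (Short horizons).** Under Assumption 1, for each $0<\kappa<\operatorname{ex}(\omega_n)$ there is a constant $C$ such that $\|\hat J_t-J_t\|_{L^2}\le C^{t+1}n^{-\kappa}$ for all $n$ and $t<T$.

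**Lemma 2 (Extrapolation).** Suppose Assumption 2 holds. Let $\rho\ge4$, $N=N(1/(2\rho))$ and $\varepsilon\ge\rho^{-m}$. For any inputs to (3), put $e=\max_{t<2m}|\hat J_t-J_t|$. Then
$$|\hat J-J|\le\frac{C(\rho,N)}{(1-\gamma)^{8N+1}}\cdot\frac{(\varepsilon+e)^2}{\varepsilon}.$$

Since $\rho$ is arbitrary, $m$ can be an arbitrarily small multiple of $\log n$. The factor $C^{t+1}$ in Lemma 1 then costs an arbitrarily small power of $n$.

**Theorem 2 (The horizon does not affect the exponent).** Under Assumptions 1 and 2, for every $\gamma\in[0,1)$,
$$\operatorname{ex}(\mathfrak R_n)=\operatorname{ex}(\omega_n).$$
More precisely, $\mathfrak R_n\ge c\eta^2\omega_n/\sqrt T$. For each $0<\kappa<\operatorname{ex}(\omega_n)$, there are $\delta,C>0$, independent of $n\ge2$ and $\gamma$, such that $m=\lceil\delta\log n\rceil$ and $\varepsilon=n^{-\kappa}$ give
$$\sup\ \mathbb E|\hat J-J|\le C(1-\gamma)^{-C}n^{-\kappa}.\tag{4}$$

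Two comments are in order. First, the observations need not reveal the state, and no ratio of state occupancies is assumed bounded. Second, (4) is polynomial in the effective horizon, but its degree can be large and grows as $\kappa$ approaches the optimal exponent.

A policy bridge can also be learned from the previous observation, with no model for $Z$ or $\pi^b$.

**Corollary 1 (Unknown kernel and behavior policy).** Suppose Assumptions 1 and 2 hold and $b_a=\beta_a^\top\psi$ is a policy bridge, for known bounded features $\psi$. Suppose each matrix $\mathbb E[1\{A_1=a\}f(O_0)\psi(O_1)^\top]$ has full column rank, for known bounded instruments $f$. Then for every $\kappa<1/2$, $J$ can be estimated with error $O_P(n^{-\kappa})$ without knowing $Z$ or $\pi^b$.

## 5 OPE with Gaussian Observations

From now on, $\mathcal S=[-1,1]^d$ and $O_t=S_t+\sigma\xi_t$, with $\sigma>0$ and independent $\xi_t\sim\mathcal N(0,I_d)$. Assumptions 1 and 2 remain in force.

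### 5.1 The Exact Exponent

For a function $f$ on $\mathcal S$, let $\operatorname{ord}f$ be the infimum of those $q>0$ for which $f$ extends to an entire function on $\mathbb C^d$ with $|f(z)|\le C\exp(C|z|^q)$. If there is no such $q$, set $\operatorname{ord}f=\infty$.

**Theorem 3 (Gaussian exponent).** For every behavior policy, target policy, noise level and discount factor,
$$\operatorname{ex}(\mathfrak R_n)=\frac1{\max\{2,\ \max_a\operatorname{ord}g_a\}}.$$

With two actions, the two inverse propensities constrain each other enough to give a classification.

**Theorem 4 (Classification for two actions).** Let $\mathcal A=\{0,1\}$ and $\ell(s)=\log\{\pi^b(1\mid s)/\pi^b(0\mid s)\}$.

1. If $\ell$ is a polynomial of degree $p$, then $\mathfrak R_n\le n^{-1/\max(2,p)+o(1)}$ for every target policy, with equality for the uniformly random target.
2. Otherwise, $\operatorname{ex}(\mathfrak R_n)=0$ for the uniformly random target.

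For example, a logistic policy with a nonconstant affine score has exponent $1/2$. The probit policy with the same score has exponent zero. So does any proper mixture of that logistic policy with unrecorded uniform exploration, although mixing improves overlap. In the last two cases the inverse propensity has a complex pole.

The lower bound in Theorem 2 uses independent states. The obstruction remains when the past is a complete proxy, in the sense of Shi et al. that $\mathbb E[u(S_1,A_1)\mid A_1,O_0]=0$ implies $u(S_1,A_1)=0$ almost surely.

**Proposition 1 (Completeness does not remove the obstruction).** There is a fixed pair $(\nu,P)$, with an analytic transition density between $1/2$ and $3/2$ relative to the uniform law, for which completeness holds and the following is true. If $J$ can be estimated at rate $O(n^{-\kappa})$ uniformly over rewards, with $(\nu,P,\pi^b,\sigma)$ known, then $\max_a\operatorname{ord}g_a\le1/\kappa$.

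The hard rewards can be taken as smooth as $1/\pi^b$ near $\mathcal S$. In this model, a square-integrable weight bridge function in the sense of Shi et al. would give an $n^{-1/2}$ estimator for every reward. With two actions and the uniform target, such a function can therefore exist only if the behavior log-odds is a polynomial of degree at most two.

### 5.2 Unknown Behavior Policy and Noise Level

Let $\phi(s)$ be the vector of monomials of degree at most $p$. For any number of actions, suppose
$$\pi^b(a\mid s)\propto\exp\{\theta_a^{*\top}\phi(s)\},$$
where $\theta_0^*=0$ and $\theta^*$ is an unknown point of a known compact set $\Theta$.

**Theorem 5 (Learning the behavior policy and the noise).** Let $0<\kappa<1/\max(2,p)$.

1. If $\sigma$ is known, an estimator satisfies (4) uniformly over $\theta^*\in\Theta$ and models with $\mathbb E[\phi(S_0)\phi(S_0)^\top]\succeq c_0I$, for any fixed $c_0>0$.
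2. Suppose $\sigma$ is only known to lie in a compact subset of $(0,\infty)$. Suppose $\pi^b$ is not constant in $s$, $\mathbb E[\phi(S_1)\phi(S_1)^\top]\succ0$, and completeness holds. Then an estimator has error $O_P(n^{-\kappa})$.

## 6 Conclusion

With process noise and a given observation kernel and behavior policy, infinite-horizon confounded OPE has the same minimax exponent as its one-step version. Under Gaussian observations and two actions, the exponent for the hardest target belongs to $\{1/2,1/3,1/4,\dots\}\cup\{0\}$ and can be read from the behavior log-odds. The results do not determine the $n^{o(1)}$ factor or the best power of the effective horizon. Unbounded states and history-dependent target policies also remain open.

## Appendix A: Proofs for Sections 3 and 4

Constants $C$ may change between lines. We use Le Cam's bound in the following form: if two data laws have Kullback–Leibler (KL) divergence at most $1/4$, every estimator has risk at least one eighth of their value gap under one of them.

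### A.1 Proof of Theorem 1

The estimator $\mathbb E_n[R_0b_{A_0}(O_0)]$ has bias at most $\max_a\|Zb_a-g_a\|_\infty$ and variance at most $\max_a\|Z(b_a^2)\|_\infty/n$. This gives the upper bound.

For the lower bound, let $\epsilon$ exceed the minimax risk. Fix $a$, $\nu$ and a measurable $h$ with $|h|\le1$, and put $\bar h(O_0)=\mathbb E[h(S_0)\mid O_0]$. For $w\in[0,1]$, take Bernoulli rewards with mean
$$\frac12+\frac{w\eta\,1\{A_0=a\}\,h(S_0)}{2\pi^b(a\mid S_0)}.$$
Relative to $w=0$, the value changes by $(w\eta/2)\int hg_a\,d\nu$. The $\chi^2$ divergence of one observed triple is
$$w^2\eta^2\,\mathbb E\big[\bar h(O_0)^2/\Pr(A_0=a\mid O_0)\big]\le w^2\|\bar h\|_{L^2}^2.$$
Put $x=\sqrt n\|\bar h\|_{L^2}$ and $w=1/(1+2x)$. The total KL divergence is at most $1/4$, so
$$\Big|\int hg_a\,d\nu\Big|\le\frac{16\epsilon}{\eta}(1+2x).\tag{5}$$

For bounded $b$ and a probability measure $\mu$ on $\mathcal S\times\{-1,1\}$, define
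$$\Gamma(b,\mu)=\int\Big\{y\,(g_a-Zb)(s)+\frac{Z(b^2)(s)}{n\epsilon}\Big\}\,\mu(ds,dy).$$
This is convex in $b$. By Assumption 1 it is affine and weakly continuous in $\mu$, which ranges over a compact convex set. The minimax theorem of Fan (1953) therefore gives $\inf_b\max_\mu\Gamma=\max_\mu\inf_b\Gamma$.

Given $\mu$, let $\nu$ be its first marginal and $h(s)$ the conditional mean of $y$. Taking $b=n\epsilon\bar h/2$ and using (5),
$$\Gamma(b,\mu)=\int hg_a\,d\nu-\frac{\epsilon x^2}{4}\le\frac{C\epsilon}{\eta^2}.$$
Hence some $b$ satisfies $|g_a-Zb|+Z(b^2)/(n\epsilon)\le C\epsilon/\eta^2$ at every state. It follows that $\omega_n\le C\epsilon/\eta^2$. ∎

### A.2 Proof of Lemma 1

Choose $\kappa<\lambda<\operatorname{ex}(\omega_n)\le1/2$. Then
$$\|Z\dot b_a^{(j)}\|_\infty\le C2^{-j\lambda},\qquad \big\|Z\big((\dot b_a^{(j)})^2\big)\big\|_\infty^{1/2}\le C2^{j(1/2-\lambda)},\qquad \sum_{j\ge0}Z\dot b_a^{(j)}=g_a.$$
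Given all states, actions and rewards, the observations are independent with laws $Z(\cdot\mid S_u)$. By (1), $J_t$ is the absolutely convergent sum of the expectations of the terms in (2), taken over all $\mathbf j\in\mathbb N^{t+1}$.

Write $|\mathbf j|=\sum_uj_u$. An omitted term has $2^{|\mathbf j|}>n$, and its mean is at most $C^{t+1}2^{-\lambda|\mathbf j|}$ in absolute value. A retained term has $2^{|\mathbf j|}\le n$ and standard deviation at most $C^{t+1}2^{-\lambda|\mathbf j|}(2^{|\mathbf j|}/n)^{1/2}$. In either case its $L^2$ error is at most
$$C^{t+1}2^{-\lambda|\mathbf j|}\big(2^{|\mathbf j|}/n\big)^\kappa.$$
Summing over $\mathbf j$ gives $\{C/(1-2^{\kappa-\lambda})\}^{t+1}n^{-\kappa}$. ∎

### A.3 Proof of Lemma 2

On bounded functions with the supremum norm, define
$$Kf(s)=\sum_a\bar\pi(a\mid s)\int f\,dP(\cdot\mid s,a).$$
Then $\|K\|\le1$ and $J_t=\nu K^t\bar r$, where $\bar r=\sum_a\bar\pi(a\mid\cdot)r(\cdot,a)$.

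**Step 1: continuing the resolvent.** Take the measures $\mu_1,\dots,\mu_N$ of Assumption 2 at $\tau=1/(2\rho)$. Replace each $P(\cdot\mid s,a)$ by the first $\mu_i$ within $\tau$ of it. This gives $K=VL+E$, where $Lf=(\mu_if)_{i\le N}$, $\|V\|,\|L\|\le1$ and $\|E\|\le\tau$.

For $|z|\le\rho$, the operator $W(z)=(I-zE)^{-1}$ is analytic and has norm at most 2. Put
$$M(z)=I_N-zLW(z)V,\qquad D(z)=\det M(z)=\sum_jd_jz^j.$$
The $d_j$ are real and $D(0)=1$. Since $I-zK=(I-zE)(I-zWVL)$ is invertible for $|z|<1$, so is $M(z)$. Woodbury's identity then gives
$$D(z)\sum_{t\ge0}z^tK^t=D(z)W+zWV\operatorname{adj}(M)LW.$$
The right side and $D$ are analytic on $|z|\le\rho$. Both are bounded there by $C=C(\rho,N)$, because $\|M\|\le1+2\rho$. By Cauchy's inequalities,
$$|d_j|\le C\rho^{-j},\qquad\Big\|\sum_{j=0}^md_jK^{m-j}\Big\|\le C\rho^{-m}\le C\varepsilon.\tag{6}$$

**Step 2: a lower bound on $D(\gamma)$.** On $|z|\le4$ we have $|D|\le9^N$. By Jensen's formula, $D$ has at most $4N$ zeros $z_i$ in $|z|\le2$, and each has $|z_i|\ge1$.

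The function $\tilde D=D/\prod_i(1-z/z_i)$ is bounded by $9^N$ on $|z|=4$, hence inside that circle. It has no zeros in $|z|\le2$, and $\tilde D(0)=1$. Harnack's inequality for $\log(9^N/|\tilde D|)$ gives $|\tilde D(\gamma)|\ge81^{-N}$. Therefore
$$|D(\gamma)|\ge81^{-N}(1-\gamma)^{4N}.$$

If $|\sum_{j>m}d_j\gamma^j|>|D(\gamma)|/2$, then (6) gives $\varepsilon\ge(1-\gamma)^{4N}/C$, and the lemma follows from clipping. Otherwise $c^*=(d_0,\dots,d_m)/\sum_{j\le m}d_j\gamma^j$ is feasible in (3). With $B=C(1-\gamma)^{-4N}\ge1$, it satisfies
$$\|c^*\|_1\le B,\qquad\Big\|\sum_jc_j^*K^{m-j}\Big\|\le B\varepsilon.$$

**Step 3: the error.** For every feasible $c$ and bounded sequence $x$,
$$\sum_t\gamma^tx_t=\sum_t\gamma^t(c*x)_t.\tag{7}$$
If $x_t=\nu K^tf$, then $|(c^**x)_t|\le B\varepsilon\|f\|_\infty$ for $t\ge m$. So (7) gives
$$\Big|\sum_t\gamma^tx_t\Big|\le\frac B{1-\gamma}\Big(\max_{t<m}|x_t|+\varepsilon\|f\|_\infty\Big).\tag{8}$$

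The objective in (3) is at most $2B(\varepsilon+e)$ at $c^*$, and hence at $\hat c$. Thus
$$\|\hat c\|_1\le\frac{2B(\varepsilon+e)}{\varepsilon},\qquad\max_{m\le t<2m}|(\hat c*J_\bullet)_t|\le\frac{2B(\varepsilon+e)^2}{\varepsilon}.$$
Now $(\hat c*J_\bullet)_{m+t}=\nu K^tf$ for $f=\sum_j\hat c_jK^{m-j}\bar r$, and $\|f\|_\infty\le\|\hat c\|_1$. By (7), before clipping,
$$J-\hat J=\sum_{t<m}\gamma^t\big(\hat c*(J_\bullet-\hat J_\bullet)\big)_t+\gamma^m\sum_{t\ge0}\gamma^t\nu K^tf.$$
The first sum is at most $e\|\hat c\|_1/(1-\gamma)$ in absolute value, and (8) bounds the second. The total is at most $6B^2(\varepsilon+e)^2/\{\varepsilon(1-\gamma)\}$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

For the lower bound, take $P(\cdot\mid s,a)=\nu$, which satisfies Assumption 2 with one measure. The data are $nT$ independent bandit samples, and $J=J_0/(1-\gamma)$. Theorem 1 gives $\mathfrak R_n\ge c\eta^2\omega_{nT}\ge c\eta^2\omega_n/\sqrt T$.

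For the upper bound, choose $\kappa<\kappa_1<\operatorname{ex}(\omega_n)$. Lemma 1 gives $\|e\|_{L^2}\le2C_1^{2m}n^{-\kappa_1}$ for some $C_1\ge2$. Set
$$\delta=\min\Big\{\frac14,\frac{\kappa_1-\kappa}{2\log C_1}\Big\},\qquad\rho=\max\{4,\exp(\kappa/\delta)\}.$$
Then $2m\le T$, $\|e\|_{L^2}\le C\varepsilon$ and $\rho^{-m}\le\varepsilon$. Taking expectations in Lemma 2 proves (4). ∎

For Corollary 1, conditioning on $(O_0,S_1)$ shows that
$$\mathbb E\big[f(O_0)\{1\{A_1=a\}\beta_a^\top\psi(O_1)-\pi^e(a\mid O_1)\}\big]=0.$$
Solving the empirical equations by least squares gives $\hat\beta_a-\beta_a=O_P(n^{-1/2})$. Use $\hat J_t=\mathbb E_n[R_t\prod_{u\le t}\hat\beta_{A_u}^\top\psi(O_u)]$. Since $\psi$ is bounded, (1) gives $e=O_P(C_1^{2m}n^{-1/2})$. Apply Lemma 2 as above, with $\kappa_1=1/2$. ∎

## Appendix B: Proofs for Section 5

### B.1 Preliminaries

**Taylor coefficients.** For $F=\sum_\alpha F_\alpha z^\alpha$, put $\|F\|_\lambda=\sup_\alpha|F_\alpha|(\alpha!)^\lambda$. This norm is multiplicative over functions of disjoint variables. If $|F(z)|\le C\exp(C|z|^q)$, Cauchy's inequality at radius $k^{1/q}$ gives
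$$|F_\alpha|\le C^{k+1}k^{-k/q},\qquad k=|\alpha|.\tag{9}$$
So $\|F\|_\lambda<\infty$ for $\lambda<1/q$. The Gaussian integral defining $\bar\pi(a\mid z)$ is entire and bounded by $\exp\{|\operatorname{Im}z|^2/(2\sigma^2)\}$, so its order is at most 2.

**Hermite polynomials.** Let $H_\alpha^v(y)=\exp(-v\nabla^2/2)\,y^\alpha$, where $\nabla^2$ is the Laplacian. In one dimension,
$$H_k^{\sigma^2}(s+\sigma\xi)=\sum_j\binom kjs^{k-j}\sigma^jH_j^1(\xi),$$
and the $H_j^1(\xi)$ are orthogonal with squared norms $j!$. Hence, on the cube,
$$ZH_\alpha^{\sigma^2}(s)=s^\alpha,\qquad Z\big((H_\alpha^{\sigma^2})^2\big)(s)\le\alpha!\,(1+\sigma^2)^{|\alpha|}.\tag{10}$$
If $\varphi$ is the $\mathcal N(0,\sigma^2I)$ density, then
$$\frac{\varphi(o-s)}{\varphi(o)}=\sum_\beta\frac{s^\beta H_\beta^1(o/\sigma)}{\sigma^{|\beta|}\beta!}.\tag{11}$$

**Legendre polynomials.** Let $\langle\cdot,\cdot\rangle$ be the inner product for the uniform law on $\mathcal S$, and let $L_\alpha$ be the product Legendre polynomials. With $k=|\alpha|$, the polynomial $L_\alpha$ is orthogonal to all polynomials of degree below $k$. It satisfies $|L_\alpha|\le1$ on $\mathcal S$, $\langle L_\alpha,L_\alpha\rangle\ge3^{-k}$, and $|L_\alpha(z)|\le(1+2|z|)^k$ on $\mathbb C^d$. For continuous $f$ it follows that
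$$|\langle f,L_\alpha\rangle|\le C^{k+1}(k!)^{-\kappa}\ \text{ for all }\alpha\quad\Longrightarrow\quad\operatorname{ord}f\le1/\kappa.\tag{12}$$
Indeed, its Legendre series is dominated by $C\sum_k\{C(1+|z|)\}^k(k!)^{-\kappa}\le C\exp(C|z|^{1/\kappa})$.

### B.2 Proof of Theorem 3

By Theorem 2 it suffices to compute $\operatorname{ex}(\omega_n)$. Let $q=\max\{2,\max_a\operatorname{ord}g_a\}$.

If $q<\infty$, choose $\kappa<\lambda<1/q$ and take $b=\sum_{\alpha!\le n}(g_a)_\alpha H_\alpha^{\sigma^2}$. By (10), the expression in Definition 1 is at most
$$\sum_\alpha|(g_a)_\alpha|\,(1+\sigma^2)^{|\alpha|/2}(\alpha!/n)^\kappa\le C\|g_a\|_\lambda\,n^{-\kappa}.$$
So $\operatorname{ex}(\omega_n)\ge1/q$.

Conversely, choose $b$ with $\|Zb-g_a\|_\infty\le2\omega_n$ and $Z(b^2)(0)\le4n\omega_n^2$. By (11), Cauchy–Schwarz and Bessel's inequality, the Taylor terms of $Zb$ of degree at least $k$ have absolute sum on $\mathcal S$ at most
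$$2\sqrt n\,\omega_n\Big(\sum_{j\ge k}\frac{(d/\sigma^2)^j}{j!}\Big)^{1/2}\le C^{k+1}\omega_n\sqrt{n/k!}.$$
Taking $n=k!$ yields
$$|\langle g_a,L_\alpha\rangle|\le C^{k+1}\omega_{k!},\qquad|\alpha|=k.\tag{13}$$
If $\omega_n=O(n^{-\kappa})$, then (12) gives $\operatorname{ord}g_a\le1/\kappa$. Together with $\omega_n\ge n^{-1/2}$, this proves $\operatorname{ex}(\omega_n)\le1/q$. ∎

### B.3 Proof of Theorem 4

For the uniform target, $2g_0-1=e^\ell$ and $2g_1-1=e^{-\ell}$. Suppose both have finite order. Their entire extensions have product one on $\mathcal S$, and hence on $\mathbb C^d$. The first is therefore zero-free and equals $e^F$ for an entire $F$ with $\operatorname{Re}F\le C(1+|z|^q)$. The Borel–Carathéodory inequality on complex lines through the origin shows that $F$ is a polynomial. By continuity, $F-\ell$ is constant on $\mathcal S$. Theorem 3 now gives part 2.

If $\ell$ has degree $p$, then $\operatorname{ord}g_a\le\max(2,p)$ for every target. This gives the upper bound in part 1. For $p\le2$ the lower bound follows from $\omega_n\ge n^{-1/2}$ and Theorem 2.

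Let $p\ge3$. Choose a unit vector $w$ such that $\ell(zw)=\sum_{i\le p}\ell_iz^i$ has $\ell_p\ne0$. The Taylor coefficients $f_j$ of $e^{\ell(zw)}$ satisfy
$$jf_j=\sum_{i=1}^pi\ell_if_{j-i}.$$
Fix $k\ge p$ and put $\tilde f_j=k^{j/p}f_j$. For $p\le j<k+p$, solving for the last term gives $|\tilde f_{j-p}|\le C\max_{0\le i<p}|\tilde f_{j-i}|$. Since $f_0\ne0$, some $j\in[k,k+p)$ has $|f_j|\ge C^{-k}k^{-k/p}$.

Only Legendre terms with $|\alpha|\ge j$ contribute to $f_j$. Each contributes at most $9^{|\alpha|}|\langle e^\ell,L_\alpha\rangle|$. By (9) and orthogonality, the terms with $|\alpha|\ge2k$ contribute at most $(k!)^{-2/p+o(1)}$ in total. Hence some $\alpha$ with $k\le|\alpha|<2k$ has
$$|\langle g_0,L_\alpha\rangle|\ge(k!)^{-1/p-o(1)}.$$
Given $n$, take the least $k$ with $k!\ge n$, so that $k!=n^{1+o(1)}$. Since $\omega_n$ is nonincreasing, (13) gives $\omega_n\ge n^{-1/p-o(1)}$. Theorem 2 completes the proof. ∎

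### B.4 Proof of Proposition 1

Let $\nu$ be uniform, $\zeta(s)=\int e^{s\cdot s'}\nu(ds')$ and $c_1=e^{-d}/4$. For every action, use the following density relative to $\nu$:
$$p(s'\mid s)=1+c_1\{e^{s\cdot s'}-\zeta(s)-\zeta(s')+\langle\zeta,1\rangle\}.$$
It is symmetric, lies in $[1/2,3/2]$, preserves $\nu$, and satisfies Assumption 2.

**Completeness.** Suppose $\mathbb E[u(S_1,a)\mid A_1=a,O_0]=0$, and put $f=u(\cdot,a)\pi^b(a\mid\cdot)$. Injectivity of Gaussian convolution gives $Pf=0$. Then $\langle f,1\rangle=0$, and
$$0=\langle f,Pf\rangle=c_1\sum_\beta\langle f,s^\beta\rangle^2/\beta!.$$
All moments of $f$ vanish, so $f=0$ almost everywhere.

**Two reward distributions.** Fix $a$, a constant $B\ge1$, and $h=B^{-k}L_\alpha$ with $k=|\alpha|$. Compare fair-coin rewards with Bernoulli rewards of mean $(1+\psi_t)/2$, where
$$\psi_t=\eta\,1\{A_t=a\}\,h(S_t)/\pi^b(a\mid S_t).$$
The value gap is $\eta|\langle g_a,h\rangle|/\{2(1-\gamma)\}$. For large $B$, $h$ is bounded by one on any prescribed complex ball, which justifies the smoothness comment in Section 5.1.

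By the chain rule, the KL divergence of one observed trajectory from its fair-coin version is at most
$$\sum_t\mathbb E\big[\mathbb E(\psi_t\mid O_{0:T-1},A_{0:T-1},R_{0:t-1})^2\big].$$
Extend the stationary state chain by one step at each end. By Jensen's inequality, we may also condition on every state other than $S_t$.

Given those states, $S_t$ has density proportional to $Q(s)=p(s\mid S_{t-1})\,p(S_{t+1}\mid s)\ge1/4$. Also, $\int\varphi(o-s)\nu(ds)\ge e^{-d/(2\sigma^2)}\varphi(o)$ by Jensen's inequality. Using Bayes' rule and (11), each term above is bounded by the expectation of
$$C\int\frac{\big(\int h(s)Q(s)\varphi(o-s)\,\nu(ds)\big)^2}{\varphi(o)}\,do=C\sum_\beta\frac{\langle hQ,s^\beta\rangle^2}{\sigma^{2|\beta|}\beta!}.$$
The Taylor coefficients of $Q$ of degree $j$ have absolute sum at most $C(2d)^j/j!$. By orthogonality, $|\langle hQ,s^\beta\rangle|\le C(2d)^j/j!$ with $j=\max(k-|\beta|,0)$. Since $1/\{i!(k-i)!\}\le2^k/k!$, the last display is at most $C^{k+1}/k!$.

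The total KL divergence is thus at most $nTC^{k+1}/k!$. It tends to zero for $n=\lceil(k!)^{1-\epsilon}\rceil$ and any fixed $\epsilon\in(0,1)$. A risk of $O(n^{-\kappa})$ therefore forces
$$|\langle g_a,L_\alpha\rangle|\le C^{k+1}(k!)^{-\kappa(1-\epsilon)}.$$
Apply (12) and let $\epsilon\to0$. ∎

### B.5 Proof of Theorem 5

Choose $\kappa<\kappa_1<\lambda'<\lambda<1/\max(2,p)$. Let $U\in[-1,1]$ be a function of the actions and rewards, and let $F$ be an entire function of $(s_0,\dots,s_t)$. Define
$$M_U(F)=\mathbb E[UF(S_{0:t})],\qquad\hat M_U^v(F)=\sum_{\alpha!\le n}F_\alpha\,\mathbb E_n[UH_\alpha^v(O_{0:t})].$$
By (10), the $L^2$ error of $\hat M_U^{\sigma^2}$ on the monomial $s^\alpha$, whether retained or omitted, is at most $(1+\sigma^2)^{|\alpha|/2}(\alpha!/n)^{\kappa_1}$. Summing with weights $(\alpha!)^{-\lambda'}$ gives
$$\mathcal E_U:=\sup_{\|F\|_{\lambda'}\le1}\big|\hat M_U^{\sigma^2}(F)-M_U(F)\big|,\qquad\|\mathcal E_U\|_{L^2}\le C^{t+1}n^{-\kappa_1}.\tag{14}$$

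Given estimates $(\hat\theta,\hat v)$ of $(\theta^*,\sigma^2)$, let $\hat g_a$ be the corresponding ratio. We estimate (1) by
$$\hat J_t=\sum_{a_{0:t}}\hat M^{\hat v}_{R_t1\{A_{0:t}=a_{0:t}\}}\big(\hat g_{a_0}\otimes\dots\otimes\hat g_{a_t}\big).$$
For parameters in compact sets with $\hat v$ bounded away from zero,
$$\|\hat g_a\|_\lambda\le C,\qquad\sup_{\mathcal S}|\hat g_a-g_a|\le C\big(|\hat\theta-\theta^*|+|\hat v-\sigma^2|\big).\tag{15}$$

**Part 1.** Take $\hat v=\sigma^2$. For $a\ne0$, consider the balancing moments
$$\Psi_a(\theta)=\mathbb E\big[\{1\{A_0=a\}e^{-\theta_a^\top\phi(S_0)}-1\{A_0=0\}\}\,\phi(S_0)\big].$$
With $y=(\theta_a^*-\theta_a)^\top\phi(S_0)$, which is bounded,
$$(\theta_a^*-\theta_a)^\top\Psi_a(\theta)=\mathbb E[\pi^b(0\mid S_0)\,y(e^y-1)]\ge|\theta_a-\theta_a^*|^2/C.$$
So $|\theta-\theta^*|\le C|\Psi(\theta)|$. Estimate $\Psi$ by $\hat M^{\sigma^2}$, and let $\hat\theta$ minimize its norm over $\Theta$. By (14), $\|\hat\theta-\theta^*\|_{L^2}\le Cn^{-\kappa_1}$. Then (14) and (15) give $\|\hat J_t-J_t\|_{L^2}\le C^{t+1}n^{-\kappa_1}$. Conclude as in Appendix A.4.

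**Part 2, Step 1: a pilot variance.** Write $\Delta=\sigma^2-v$. Let $k_n$ be the largest integer with $k_n!\le n$, and put $k=2\lfloor k_n/4\rfloor$. Let $\tilde v$ be the least $v\ge0$ for which $\mathbb E_nH_k^v(O_{0,1})\le2$, where $O_{0,1}$ is the first coordinate of $O_0$. Set $\tilde v=0$ if there is none. We have
$$H_k^v=\sum_j\frac{k!\,(\Delta/2)^j}{(k-2j)!\,j!}\,H_{k-2j}^{\sigma^2}.$$
By (10), the sampling error is $O_P(C^k\sqrt{k!/n})=o_P(1)$, uniformly over $v\in[0,\sigma^2]$. The population mean is $\mathbb E(S_{0,1}+\sqrt\Delta\,\xi)^k$, with $\xi$ an independent standard normal. It is at most one when $\Delta=0$, and is always at least $(\Delta k/e)^{k/2}$.

Thus, with probability tending to one, $\sigma^2$ lies in $\mathcal I=[\tilde v,\tilde v+3/k]$, and $|\Delta|\le7/k_n$ throughout $\mathcal I$.

**Step 2: the effect of a wrong variance.** Let $F^{[n]}$ keep the Taylor terms of $F$ with $\alpha!\le n$. This index set is downward closed, so
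$$\hat M_U^v(F)=\sum_\beta\hat M_U^{\sigma^2}(G_\beta),\qquad G_\beta=\frac{(\Delta/2)^{|\beta|}}{\beta!}\,\partial^{2\beta}F^{[n]}.$$
The inequality $(\alpha+2\beta)!\le3^{|\alpha|+2|\beta|}\alpha!(\beta!)^2$ gives
$$\|G_\beta\|_{\lambda'}\le C^{t+1}(5|\Delta|)^{|\beta|}(\beta!)^{1-2\lambda}\|F\|_\lambda.$$
Moreover, $G_\beta=0$ unless every $\beta_i\le k_n/2$, in which case $|\Delta|\beta_i\le7/2$. For such $\beta$, and $j\in\{0,1,2\}$ with $|\beta|\ge j$,
$$(5|\Delta|)^{|\beta|}(\beta!)^{1-2\lambda}\le|\Delta|^j\,70^{|\beta|}(\beta!)^{-2\lambda}.$$
Hence $\sum_{|\beta|\ge j}\|G_\beta\|_{\lambda'}\le C^{t+1}|\Delta|^j\|F\|_\lambda$. The Taylor terms omitted from $F$ and $\nabla^2F$ contribute at most $C^{t+1}n^{-\kappa_1}\|F\|_\lambda$ on the cube. Therefore, uniformly over $v\in\mathcal I$,
$$\big|\hat M_U^v(F)-M_U\big(F+\tfrac\Delta2\nabla^2F\big)\big|\le C^{t+1}\|F\|_\lambda\big(\Delta^2+\mathcal E_U+n^{-\kappa_1}\big).\tag{16}$$

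**Step 3: the past as an instrument.** For $a\ne0$, $\beta\in\mathbb N^d$ and each entry $q$ of $\phi$, consider
$$\frac{s_0^\beta}{\beta!}\,q(s_1)\big\{1\{A_1=a\}e^{-\theta_a^\top\phi(s_1)}-1\{A_1=0\}\big\}.$$
These functions have uniformly bounded $\|\cdot\|_\lambda$ norms, and mean zero at $\theta^*$. Let $(\hat\theta,\hat v)\in\Theta\times\mathcal I$ minimize the supremum of their absolute $\hat M^v$ estimates. By (14), the minimum is $O_P(n^{-\kappa_1})$.

Write $x=\hat\theta-\theta^*$, $\Delta=\sigma^2-\hat v$ and $\ell_a=\theta_a^{*\top}\phi$. Step 1 gives $\Delta=o_P(1)$. The moments with $\beta=0$, together with (16) and the argument of Part 1, give $x=o_P(1)$. Expanding (16) to first order now shows that
$$\mathbb E\Big[\frac{S_0^\beta}{\beta!}\,\pi^b(0\mid S_1)\,\{q\,u_a-\Delta\nabla q\cdot\nabla\ell_a\}(S_1)\Big]=O_P\big(|x|^2+\Delta^2+n^{-\kappa_1}\big)\tag{17}$$
uniformly in $(a,\beta,q)$, where
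$$u_a=-x_a^\top\phi+\tfrac\Delta2\big(|\nabla\ell_a|^2-\nabla^2\ell_a\big).$$

The left side of (17) is a linear map of $(x,\Delta)$. We claim it is injective. Completeness, applied to $u(S_1)/\pi^b(A_1\mid S_1)$, shows that $\mathbb E[u(S_1)\mid S_0]=0$ implies $u(S_1)=0$. Since polynomials in $S_0$ are dense, a point in the kernel satisfies $q\,u_a=\Delta\nabla q\cdot\nabla\ell_a$ at $S_1$ almost surely.

Taking $q=1$ gives $u_a(S_1)=0$, and taking $q=s_i$ then gives $\Delta\,\partial_i\ell_a(S_1)=0$. Some $\partial_i\ell_a$ is a nonzero polynomial, and $\mathbb E[\phi(S_1)\phi(S_1)^\top]\succ0$. Hence $\Delta=0$, and then $x=0$.

An injective linear map on a finite-dimensional space is bounded below. So (17) gives $|x|+|\Delta|=O_P(n^{-\kappa_1})$. Equations (14)–(16) now yield
$$\max_{t<2m}|\hat J_t-J_t|=O_P(C^{2m}n^{-\kappa_1}).$$
Lemma 2, with the choices in Appendix A.4, completes the proof. ∎
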